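# Optimal Excess Risk for Misspecified Sparse Graphical Models under Bounded Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov random fields are usually fitted to data that do not follow them. The natural aim is then to predict nearly as well as the best field in the model. We study this problem for densities on $[0,1]^d$ whose single-variable conditionals are bounded above and below, with no Markov assumption. The competitors are all fields on a sparse interaction structure (one of bounded degeneracy), with arbitrary potentials.

We show that the problem reduces to estimating marginals. Any estimates of the marginals on the interaction sets, if accurate to a small constant in supremum norm, can be turned into a joint density. Its excess Kullback–Leibler risk is at most a constant, independent of $d$, times the sum of their squared $L_2$ errors. For interactions of order at most $k$, $r$-Hölder marginals and $n\gtrsim\log d$ observations, the minimax excess risk over unknown sparse structures is of order $d\,(n^{-2r/(2r+k)}+n^{-1}\log d)$. The estimator need not lie in the model, and we do not claim that it is computationally efficient.

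We then show that leaving the model can be necessary, for suitable constants in the assumptions. On a particular known sparse structure with $d\gtrsim n^{r/(2r+k-2)}$, every estimator inside the model has worst-case excess risk at least of order $d\,n^{-r/(2r+k-2)}$. This is polynomially worse than the rate $d\,n^{-2r/(2r+k)}$ when $2r+k>4$. For Ising models on certain known graphs of bounded degree, with $d\gtrsim\log^3n$ and $n\gtrsim\log d$, the best rate inside the model is $d/\sqrt n$ up to logarithms, against $O(d/n)$ outside it.

# 1 Introduction

Graphical models are one of the few ways to make nonparametric density estimation feasible in high dimension. If the density $p$ of $X=(X_1,\ldots,X_d)$ factors into functions of at most $k$ variables, one hopes to estimate it at the $k$-dimensional rate, at a cost linear in the number of factors. In applications the factorization is only an approximation. Janofsky (2015), for instance, fits pairwise models to brain imaging data and to mixtures of trees, and judges the fits by held-out likelihood. This paper determines how well such an approximation can be matched from data.

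Let $V=\{1,\ldots,d\}$. A *structure* $\mathcal S$ is a family of nonempty subsets of $V$ that contains the singletons and is closed under taking nonempty subsets. Its *order* is the size of its largest set. The model $\mathcal F(\mathcal S)$ consists of all densities
$$q(x)=\prod_{S\in\mathcal S}\psi_S(x_S),$$
where the $\psi_S$ are arbitrary nonnegative measurable functions. The pairwise model on a graph $(V,E)$ is the case $\mathcal S=V\cup E$. The *excess risk* of a density $\widehat p$ is
$$R_{\mathcal S}(p,\widehat p)=\mathrm{KL}(p\mid\widehat p)-\inf_{q\in\mathcal F(\mathcal S)}\mathrm{KL}(p\mid q).\tag{1}$$
The approximation error in (1) can be of order $d$. A bound that multiplies it by a constant larger than one therefore gives no rate for the excess risk.

For a forest, the best approximation is $\prod_ip_i\prod_{(i,j)\in E}p_{ij}/(p_ip_j)$, and estimated marginals can be substituted into this formula. General graphs have no such formula. Their best approximation is defined implicitly, and it can be far more singular than $p$.

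Our basic condition concerns $p$ alone. For $K>1$, let $\mathcal P_K$ be the set of positive densities with
$$K^{-1}\le p(x_i\mid x_{V\setminus i})\le K\qquad\text{for all }i\in V.\tag{2}$$

**Example 1.1 (Markov random fields).** If $p\propto\exp\sum_Tf_T(x_T)$ and $\sum_{T\ni i}\|f_T\|_\infty\le w$ for each $i$, then (2) holds with $K=e^{2w}$. The interactions may have any order, and $w$ may be large enough for phase transitions to occur.

**Example 1.2 (Mixtures).** Condition (2) is the pair of linear inequalities $K^{-1}p_{V\setminus i}\le p\le Kp_{V\setminus i}$. It is preserved by mixing and by integrating out variables.

**Example 1.3 (Noisy measurements).** Suppose the $X_i$ are independent given a latent signal, with conditional densities in $[K^{-1},K]$. Then (2) holds whatever the law of the signal. If these conditional densities are uniformly smooth, so are all marginals of $p$ of a fixed dimension.

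## 1.1 Previous Work

Our starting point is Janofsky (2015), who extends the exponential series estimator of Barron and Sheu (1991) to sparse pairwise models. For a pairwise log density with two derivatives, and with $d=O(n^{1/5})$ and $|E|=O(n^{1/8})$, the rate stated there for the Legendre basis is
$$O_p\big(d\,n^{-4/5}+|E|\,n^{-1/2}\log(dn)\big).\tag{3}$$
For correctly specified fields on a fixed graph with cliques of size at most $k$, Vandermeulen, Tai and Aragam (2024) obtain the $L_1$ rate $n^{-1/(2+k)}$, up to logarithms, for positive Lipschitz densities. Kwon et al. (2025) treat Hölder smooth factors using diffusion models.

The closest work under misspecification is that of Liu et al. (2011). They compete with the best forest under conditions on the univariate and bivariate marginals, and rely on the explicit forest formula. Stone (1994) and Huang (2001) allow general interactions in fixed dimension, but assume that the best approximation is bounded and smooth.

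For discrete variables, Abbeel, Koller and Ng (2006) give an efficient estimator whose guarantee deteriorates with the approximation error. Devroye, Mehrabian and Reddad (2020) find the minimax total variation rate for Ising models. Dudík, Phillips and Schapire (2007) bound the excess risk of regularized maximum entropy by a term of order $n^{-1/2}$ times the $\ell_1$ norm of the competitor's parameters. The benefit of leaving the model is known for logistic regression and some other parametric families (Hazan, Koren and Levy, 2014; Foster et al., 2018; Mourtada and Gaïffas, 2022).

In Chapter 2 we give a substitute for the forest formula that applies to every sparse structure, and derive the minimax excess risk from it. In Chapter 3 we show that estimators confined to the model cannot always attain this risk. Proofs are in the appendices.

## 1.2 Notation and Preliminaries

Each variable takes values in a probability space $(\mathcal X,\nu)$. Densities, integrals and norms refer to products of $\nu$. The main cases are $[0,1]$ and $\{-1,1\}$ with the uniform measure. We observe $n$ independent draws from $p$, and assume $d\ge2$.

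For an integrable function $f$, $f_S$ denotes its integral over the variables outside $S$. Integrating (2) and applying the chain rule gives, for disjoint sets $S$ and $T$,
$$K^{-|S|}\le p(x_S\mid x_T)\le K^{|S|}.\tag{4}$$
We write
$$H(p)=-\int p\log p\le0,\qquad L(p)=\inf_{q\in\mathcal F(\mathcal S)}-\int p\log q.$$
Thus $R_{\mathcal S}(p,\widehat p)=-\int p\log\widehat p-L(p)$.

For $r>0$ and $s=\lceil r\rceil-1$, $\|f\|_{C^r}$ is the maximum of the supremum norms of the derivatives of order at most $s$ and the $(r-s)$-Hölder constants of those of order $s$. Unnumbered constants $c,C>0$ may change from line to line and never depend on $n$ or $d$.

# 2 Estimation from Marginals

## 2.1 Sparsity

Let $a(\mathcal S)$ be the least integer $a$ for which $V$ can be ordered so that each vertex is the last element of at most $a$ sets in $\mathcal S$. Then $|\mathcal S|\le a(\mathcal S)\,d$.

For a graph, $a(\mathcal S)$ is one plus the degeneracy. It is at most $2$ for forests, $6$ for planar graphs, and $D+1$ for graphs of maximum degree $D$. In particular, a bound on $a(\mathcal S)$ permits vertices of arbitrarily large degree.

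## 2.2 The Estimator

Let $\mu=(\mu_S)_{S\in\mathcal S}$ be bounded functions, regarded as estimates of the marginals. They need not be densities or agree on overlaps. With $a=a(\mathcal S)$ and constants $c_0,C_0$, set
$$\mathcal Q(\mu)=\Big\{p\in\mathcal P_K:\ \max_{S\in\mathcal S}\|p_S-\mu_S\|_\infty\le c_0/a^2\Big\}.$$
Our estimator solves the convex problem
$$\widehat p_\mu\in\operatorname*{argmin}_{q\in\mathcal Q(\mu)}\ \sup_{p'\in\mathcal Q(\mu)}\Big\{R_{\mathcal S}(p',q)-C_0a^2\sum_{S\in\mathcal S}\|p'_S-\mu_S\|_2^2\Big\}.\tag{5}$$
If $\mathcal Q(\mu)$ is empty, we take $\widehat p_\mu=1$.

## 2.3 Main Results

The first result is deterministic and holds on any state space.

**Theorem 2.1.** *There are $c_0,C_0>0$, depending only on $K$ and $k$, such that the following holds for every structure of order at most $k$ and every $\mu$. If $\mathcal Q(\mu)$ is nonempty, then (5) has a solution, and for every $p\in\mathcal Q(\mu)$,*
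$$\mathrm{KL}(p\mid\widehat p_\mu)\le\inf_{q\in\mathcal F(\mathcal S)}\mathrm{KL}(p\mid q)+C_0\,a(\mathcal S)^2\sum_{S\in\mathcal S}\|p_S-\mu_S\|_2^2.$$

To obtain rates, fix $K>1$, $B>1$, $r>0$ and $k\ge2$.

**Assumption 2.2.** The density $p$ on $[0,1]^d$ belongs to $\mathcal P_K$, and $\|p_S\|_{C^r}\le B$ whenever $|S|\le k$.

Denote this class by $\mathcal P(K,B,r,k)$. Let $\mathcal S_+$ consist of the sets in $\mathcal S$ with at least two elements.

**Theorem 2.3.** *There are $C,\gamma$, depending only on $K,B,r,k$, with the following property. Let $A\ge1$ and $n\ge CA^\gamma\log d$. Let $\mathfrak S_A$ be the collection of structures of order at most $k$ with $a(\mathcal S)\le A$.*

*(i) For each $\mathcal S\in\mathfrak S_A$ there is an estimator such that, under Assumption 2.2,*
$$\mathbb E R_{\mathcal S}(p,\widehat p)\le C\,a(\mathcal S)^2\sum_{S\in\mathcal S}n^{-\frac{2r}{2r+|S|}}.$$

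*(ii) There is a single estimator such that, under Assumption 2.2 and for all $\mathcal S\in\mathfrak S_A$,*
$$\mathbb E R_{\mathcal S}(p,\widehat p)\le C\,a(\mathcal S)^2\sum_{S\in\mathcal S}n^{-\frac{2r}{2r+|S|}}+C\,\frac{|\mathcal S_+|\log d}{n}.$$

*For $\mathcal X=\{-1,1\}$, both statements hold for all $p\in\mathcal P_K$, with each summand replaced by $1/n$.*

For fixed $A$, this is optimal up to constants.

**Theorem 2.4.** *Fix $A\ge2^{k-1}$. For $d\ge C$ and $n\ge C\log d$,*
$$\inf_{\widehat p}\ \sup_{p\in\mathcal P(K,B,r,k)}\ \max_{\mathcal S\in\mathfrak S_A}\ \mathbb E R_{\mathcal S}(p,\widehat p)\ \asymp\ d\Big(n^{-\frac{2r}{2r+k}}+\frac{\log d}{n}\Big),$$
*with constants depending only on $K,B,r,k,A$. The lower bound already holds for densities in the class that belong to one of the models.*

**Remark 2.5.** For $r=2$ and pairwise models of bounded degeneracy, Theorem 2.3(ii) gives the rate
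$$d\,n^{-4/5}+|E|\Big(n^{-2/3}+\frac{\log d}{n}\Big).$$
Compared with (3), the edge exponent is optimal, $d$ may be exponential in $n$, and $p$ need not be pairwise. The hypotheses are not nested: Janofsky assumes Sobolev smoothness and bounded bivariate marginals, and does not bound the degeneracy.

## 2.4 Discussion

Under Assumption 2.2, misspecification costs at most a constant factor in the minimax rate. The proof never approximates the competitor's potentials, and does not need the infimum in (1) to be attained.

Instead we use the fact that $L(p)$ is at least the entropy of any bounded density with the same marginals as $p$. The main step (Lemma A.2) moves all marginals of a density at once, while losing only a quadratic amount of entropy beyond a linear term.

In fixed dimension, small changes of marginals can be realized by adding a signed measure; see Gladkov, Kolesnikov and Zimin (2022). For large $d$, the accumulated corrections destroy positivity. We avoid this by placing each correction in the conditional law of one variable, and treating one color class of variables at a time. A minimax argument then produces the estimator. That last step follows the game-theoretic view of maximum entropy due to Topsøe (1979) and Grünwald and Dawid (2004).

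# 3 Estimation inside the Model

Call an estimator *proper* for $\mathcal S$ if it takes values in $\mathcal F(\mathcal S)$. Maximum likelihood, tree-reweighted likelihood and score matching all give proper estimators when run on the structure $\mathcal S$, whatever their basis or penalty.

## 3.1 Main Results

**Theorem 3.1.** *Let $k\ge2$ and $r>0$. There are $B,c,C$, depending only on $k$ and $r$, such that the following holds. If $d\ge Cn^{r/(2r+k-2)}$, there is a structure $\mathcal S$ of order $k$, with $a(\mathcal S)\le3\cdot2^{k-2}$, for which every proper estimator satisfies*
$$\sup_{p\in\mathcal P(3,B,r,k)}\mathbb E R_{\mathcal S}(p,\widehat q)\ge c\,d\,n^{-\frac{r}{2r+k-2}}.$$

If also $n\ge C\log d$, Theorem 2.3(i) gives $O(d\,n^{-2r/(2r+k)})$ for the same problem. The gap is polynomial when $2r+k>4$. For pairwise models with $r>1$, it is the gap between $d\,n^{-1/2}$ and $d\,n^{-r/(r+1)}$.

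The structure in Theorem 3.1 has four vertices of large degree. For binary variables, the phenomenon occurs even at bounded degree.

**Theorem 3.2.** *Let $\mathcal X=\{-1,1\}$. There are absolute constants $K,D,c,C$ such that the following holds. If $n\ge C$ and $d\ge C\log^3n$, there is a graph of maximum degree at most $D$ whose pairwise structure $\mathcal S$ satisfies*
$$\frac{c\,d}{\sqrt n\,\log^2n}\ \le\ \inf_{\widehat q\ \mathrm{proper}}\ \sup_{p\in\mathcal P_K}\mathbb E R_{\mathcal S}(p,\widehat q)\ \le\ C\,d\sqrt{\frac{\log d}{n}}.$$

When $n\ge C\log d$, Theorem 2.3(i) gives an estimator with excess risk $O(d/n)$ on this graph.

## 3.2 Discussion

In both constructions, some sufficient statistic is almost constant under the best approximation but fluctuates under $p$. Its coefficient can be changed greatly at almost no cost in the normalizing constant. The best sign for that change depends on a perturbation of $p$ too small to detect. A similar loss of curvature drives the lower bound of Hazan, Koren and Levy (2014).

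Here this loss of curvature must be produced from a density satisfying (2). In Theorem 3.1, many weak edges jointly force two variables to be nearly equal. In Theorem 3.2, a tree collects the effect of weak edges and doubles it at each level.

# 4 Conclusions

Under bounded conditionals, matching the best sparse graphical model is statistically no harder than estimating its marginals, whether or not the model is correct. Estimators confined to the model can be polynomially slower.

Our results concern prediction, and do not assert recovery of a graph. They also leave open Janofsky's question about optimal rates in polynomial time, since (5) is an optimization over $d$-dimensional densities. A further question is whether the factor $a(\mathcal S)^2$ in Theorem 2.3 can be removed for dense structures.

# Appendix A: Proofs for Chapter 2

## A.1 Approximation Error

**Lemma A.1.** *Let $p\in\mathcal P_K$, and let $\rho$ be a bounded density with $\rho_S=p_S$ for all $S\in\mathcal S$. Then $L(p)\ge H(\rho)$.*

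*Proof.* Take $q\in\mathcal F(\mathcal S)$ with $-\int p\log q<\infty$. Since $p$ is bounded above and below, $F=\log q$ is integrable and the factors of $q$ are positive almost everywhere. If $T\notin\mathcal S$ is nonempty, no factor involves all the variables in $T$. Hence
$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(x_U,y_{V\setminus U})=0\quad\text{for almost all }(x,y).$$
Integrating over $y$ shows that the ANOVA component of $F$ indexed by $T$ vanishes. So $F$ is a sum of integrable functions of the $x_S$, $S\in\mathcal S$. Therefore $-\int pF=-\int\rho F\ge H(\rho)$. ∎

**Lemma A.2.** *There are $c_0,C_0>0$, depending only on $K,k$, with the following property. Let $\mathcal S$ have order at most $k$, let $a=a(\mathcal S)$, and let $p\in\mathcal P_K$. There is a linear functional $\ell_p$ such that, for every bounded function $\Delta$ with*
$$\int\Delta=0,\qquad\max_{S\in\mathcal S}\|\Delta_S\|_\infty\le2c_0/a^2,$$
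*some density $\rho\le(2K)^d$ satisfies $\rho_S=p_S+\Delta_S$ for all $S\in\mathcal S$ and*
$$H(\rho)\ge H(p)+\ell_p(\Delta)-C_0a^2\sum_{S\in\mathcal S}\|\Delta_S\|_2^2.\tag{6}$$

*Proof.* **Step 1: centered corrections.** Define functions $u_T(x_T)$, $T\in\mathcal S$, recursively by
$$\Delta_T=\sum_{\emptyset\ne S\subseteq T}u_S\,p_{T\setminus S},\qquad p_\emptyset=1.\tag{7}$$
They depend linearly on $\Delta$.

Each $u_T$ integrates to zero in each of its variables. To see this, integrate (7) over $x_i$ for some $i\in T$. The terms with $i\notin S$ sum to $\Delta_{T\setminus i}$, which is also the integral of the left side. The terms with $i\in S\subsetneq T$ vanish by induction, and this leaves $\int u_T\,d\nu(x_i)=0$.

Marginalization contracts $L_2$ and $L_\infty$. So (4) and induction give a constant $C_1=C_1(K,k)$ with
$$\|u_T\|_s\le C_1\|\Delta_T\|_s,\qquad s\in\{2,\infty\}.$$
Set $c_0=1/(2C_1K^k)$ and $C_0=C_1^2K^k$. Then $\|u_T\|_\infty\le1/(a^2K^k)$.

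**Step 2: the density.** Order $V$ as in Section 2.1, and let $\mathcal S_i$ consist of the sets whose last element is $i$. Then $|\mathcal S_i|\le a$. Since $\mathcal S$ is closed under subsets, $i$ shares a set with at most $a-1$ earlier vertices. Greedy coloring therefore partitions $V$ into $a$ classes, possibly empty, each meeting every set of $\mathcal S$ in at most one vertex.

Fix a class $I$ and let $J=V\setminus I$. If $i\in I$ and $S\in\mathcal S_i$, then $S\setminus i\subseteq J$. Define
$$h_i(x_i,x_J)=\sum_{S\in\mathcal S_i}\frac{u_S(x_S)}{p(x_{S\setminus i}\mid x_{J\setminus S})},$$
$$\rho^I(x)=p_J(x_J)\prod_{i\in I}\big\{p(x_i\mid x_J)+a\,h_i(x_i,x_J)\big\}.$$
By (4), $|ah_i|\le a^2K^{k-1}\max_S\|u_S\|_\infty\le1/K$. Also $h_i$ integrates to zero in $x_i$. Each factor in braces is thus a conditional density, and $\rho^I\le(2K)^d$. Let $\rho=a^{-1}\sum_I\rho^I$.

**Step 3: its marginals.** Let $T\in\mathcal S$. If $T\cap I=\emptyset$, then $\rho^I_T=p_T$. Otherwise $T\cap I=\{i\}$ for some $i$, and
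$$\rho^I_{J\cup i}=p_{J\cup i}+a\sum_{S\in\mathcal S_i}u_S\,p_{J\setminus S}.$$
Integrate out the variables outside $T$. By Step 1, only the terms with $S\subseteq T$ survive. In both cases,
$$\rho^I_T=p_T+a\sum_{\substack{\emptyset\ne S\subseteq T\\ \text{last element of }S\text{ in }I}}u_S\,p_{T\setminus S}.$$
Averaging over $I$ and using (7) gives $\rho_T=p_T+\Delta_T$.

**Step 4: its entropy.** For densities $g$ and $g+h$, the bound $\mathrm{KL}\le\chi^2$ gives
$$H(g+h)=H(g)-\int h\log g-\mathrm{KL}(g+h\mid g)\ge H(g)-\int h\log g-\int\frac{h^2}{g}.$$
Subadditivity of conditional entropy gives
$$H(p_J)+\sum_{i\in I}\int p_J\,H\big(p(x_i=\cdot\mid x_J)\big)\ge H(p).$$
Under $\rho^I$, the variables in $I$ are independent given $x_J$. The two displays therefore imply
$$H(\rho^I)\ge H(p)-a\sum_{i\in I}\int p_J\,h_i\log p(x_i\mid x_J)-a^2K\sum_{i\in I}\int p_J\,h_i^2.$$
By Cauchy–Schwarz and (4),
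$$\int p_J\,h_i^2\le a\sum_{S\in\mathcal S_i}\int\frac{u_S^2\,p_{J\setminus S}}{p(x_{S\setminus i}\mid x_{J\setminus S})}\le aK^{k-1}\sum_{S\in\mathcal S_i}\|u_S\|_2^2.$$
Now average over the $a$ classes and use concavity of $H$. The terms linear in the $h_i$ define $\ell_p(\Delta)$. The quadratic terms total at most $a^2K^k\sum_S\|u_S\|_2^2$, which proves (6). ∎

*Proof of Theorem 2.1.* The set $\mathcal Q=\mathcal Q(\mu)$ is convex, closed and bounded in $L_2$, hence weakly compact. Write $\|p-\mu\|_{\mathcal S}^2=\sum_S\|p_S-\mu_S\|_2^2$. For $p\in\mathcal Q$, put
$$G_p(q)=-\int p\log q-L(p)-C_0a^2\|p-\mu\|_{\mathcal S}^2.$$
Since $K^{-d}\le q\le K^d$ on $\mathcal Q$, the function $G_p$ is convex and norm continuous there. It is therefore weakly lower semicontinuous.

Take $p^1,\ldots,p^m\in\mathcal Q$ and probability weights $w_j$, and set $\bar p=\sum_jw_jp^j\in\mathcal Q$. Apply Lemma A.2 at $\bar p$ with $\Delta=p^j-\bar p$, and then Lemma A.1. This gives
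$$L(p^j)\ge H(\bar p)+\ell_{\bar p}(p^j-\bar p)-C_0a^2\|p^j-\bar p\|_{\mathcal S}^2.$$
The linear terms cancel on averaging. Since a mean minimizes average squared distance,
$$\sum_jw_jG_{p^j}(\bar p)\le C_0a^2\sum_jw_j\big(\|p^j-\bar p\|_{\mathcal S}^2-\|p^j-\mu\|_{\mathcal S}^2\big)\le0.$$

The minimax theorem (Sion, 1958) allows the minimum and maximum over two compact convex sets to be exchanged, for a function that is convex and lower semicontinuous in the first argument and continuous and affine in the second. Apply it to $\mathcal Q$ and the simplex of weights. It yields $q\in\mathcal Q$ with $G_{p^j}(q)\le0$ for every $j$.

Thus the weakly compact sets $\{q\in\mathcal Q:G_p(q)\le0\}$, $p\in\mathcal Q$, have the finite intersection property, and so have a common point. The function $\sup_pG_p$ is weakly lower semicontinuous. It attains its minimum on $\mathcal Q$, and that minimum is at most zero. ∎

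## A.2 Estimation Error

*Proof of Theorem 2.3.* We estimate the marginals from the first $\lfloor n/2\rfloor$ observations.

For $|S|\le k$, divide $[0,1]^S$ into cubes of side $1/m$, where $m=\lceil n^{1/(2r+|S|)}\rceil$. Let $\widetilde\mu_S$ be the orthonormal series estimator for the piecewise polynomials of degree less than $\lceil r\rceil$, with coefficients rounded to multiples of $1/n$. Taylor's theorem bounds the bias, and $p_S\le K^k$ bounds the variance. This gives
$$\mathbb E\|\widetilde\mu_S-p_S\|_2^2\le C\big(m^{-2r}+m^{|S|}/n\big)\le Cn^{-2r/(2r+|S|)}.$$

Next let $\eta=c_0/A^2$. Choose an integer $J\le CA^{2/\min(r,1)}$ so that each $p_S$ oscillates by at most $\eta/4$ on cubes of side $1/J$. Let $g_S$ be the histogram on those cubes. Define $\mu_S$ by clipping $\widetilde\mu_S$ to the interval $[g_S-\eta/2,\ g_S+\eta/2]$.

Let $\Omega$ be the event that every such cube, for every $S$, has empirical frequency within $\eta J^{-k}/4$ of its probability. On $\Omega$ we have $|g_S-p_S|\le\eta/2$, so
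$$|\mu_S-p_S|\le\min\{\eta,\ |\widetilde\mu_S-p_S|\}.$$
With $b=24J^{2k}/\eta^2$, Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2d^kb\,e^{-n/b}$. The number $b$ is bounded by a polynomial in $A$, so we can choose $C,\gamma$ to make $n$ exceed any fixed multiple of $b^2\log d$. Then $n/b$ exceeds both $\sqrt n$ and a large multiple of $b\log d$. It follows that $d\,\mathbb P(\Omega^c)\le C/n$.

For each $\mathcal S\in\mathfrak S_A$, let $\widehat p^{\mathcal S}$ be the estimator (5). There are only countably many possible values of $\mu$, so this choice can be made measurably. On $\Omega$, Theorem 2.1 applies. On $\Omega^c$, the excess risk is at most $2d\log K$, because $p$ and $\widehat p^{\mathcal S}$ both lie in $\mathcal P_K$. This proves (i).

For (ii), we use the progressive mixture rule (Barron, 1987; Yang, 2000). Given finitely many densities $q_j$, prior weights $\pi_j$ and $N$ fresh observations, it returns a density $\widehat p$ with
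$$\mathbb E\,\mathrm{KL}(p\mid\widehat p)\le\min_j\Big\{\mathrm{KL}(p\mid q_j)+\frac{\log(1/\pi_j)}{N+1}\Big\}.$$
Apply it to the $\widehat p^{\mathcal S}$, using the remaining observations and $\pi_{\mathcal S}\propto d^{-k|\mathcal S_+|}$. There are at most $d^k$ possible interaction sets, so the normalizer of this prior is at most $(1+d^{-k})^{d^k}\le e$. Hence $\log(1/\pi_{\mathcal S})\le1+k|\mathcal S_+|\log d$, and (ii) follows from (i).

For binary variables, let $\mu_S$ be the empirical marginal, whose mean squared error is at most $C/n$. The same argument applies with $J=2$. ∎

## A.3 Lower Bound

*Proof of Theorem 2.4.* The upper bound follows from Theorem 2.3(ii) and $|\mathcal S|\le Ad$.

For the lower bound we use the relation between Bayes risk and mutual information, as in Haussler and Opper (1997). Under a prior on a parameter $\theta$, the Bayes KL risk after $t$ observations is $b_t=I(\theta;X^{t+1}\mid X^1,\ldots,X^t)$. By exchangeability, $b_t$ is nonincreasing. Also $b_0\le\max_\theta\mathrm{KL}(p_\theta\mid1)$. The chain rule gives $I(\theta;X^1,\ldots,X^N)\le nb_0+Nb_n$. Hence
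$$I(\theta;X^1,\ldots,X^N)\ge Q\ \text{ and }\ nb_0\le Q/2\quad\Longrightarrow\quad b_n\ge\frac{Q}{2N}.\tag{8}$$

*The smoothness term.* Form $\lfloor d/k\rfloor$ independent blocks of $k$ variables, leaving any other variables independent and uniform. Let $m=\lceil n^{1/(2r+k)}\rceil$. Let $\phi\ne0$ be smooth, supported in $(0,1)^k$, and of integral zero. Give each block the density
$$1+\varepsilon m^{-r}\sum_{l\in\{0,\ldots,m-1\}^k}\omega_l\,\phi(mx-l),$$
with independent uniform signs across all cubes and blocks. For a small constant $\varepsilon$, these densities satisfy Assumption 2.2 and belong to a model with $a(\mathcal S)=2^{k-1}$.

There are $M=\lfloor d/k\rfloor m^k$ signs, and $nb_0\le C\varepsilon^2M$. Take $N=\lceil C\varepsilon^{-2}m^{2r+k}\rceil$. By Chebyshev's inequality, the sign of the empirical mean of $\phi(mX-l)$ recovers $\omega_l$ with probability at least $0.9$. Independence of the signs and Fano's inequality then give (8) with $Q=M/3$, once $\varepsilon$ is small. Thus $b_n\ge cd\,n^{-2r/(2r+k)}$.

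*The structure term.* Let $h=\lfloor d/2\rfloor$ and $\varepsilon^2=c_1n^{-1}\log d$. For a uniform permutation $\pi$ of $\{1,\ldots,h\}$, take
$$p_\pi(x)=\prod_{j=1}^h\big\{1+\varepsilon\cos(2\pi x_j)\cos(2\pi x_{h+\pi(j)})\big\}.$$
For small $c_1$, these densities satisfy Assumption 2.2 and belong to models with $a(\mathcal S)=2$. Here $nb_0\le c_1d\log d$.

By Hoeffding's inequality, the empirical means of the cosine products recover the permutation with probability at least $1/2$ from $N=\lceil C\varepsilon^{-2}\log d\rceil$ observations. Fano's inequality gives (8) with $Q=\frac12\log h!-\log2$, for small $c_1$ and large $d$. Thus $b_n\ge cd\,n^{-1}\log d$.

In both families the approximation error is zero for some structure in $\mathfrak S_A$. Taking the larger of the two bounds completes the proof. ∎

# Appendix B: Proofs for Chapter 3

## B.1 Smooth Densities

*Proof of Theorem 3.1.* Identify $[0,1]$ with the circle. Take a vector $z$ of $k-2$ variables and two blocks, indexed by $b=1,2$. Each block has two *hubs* $x_b,x_b'$ and $m=\lfloor(d-k-2)/2\rfloor$ *relays*. Any leftover variable is isolated and uniform throughout.

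Let $\mathcal S$ be generated by the hub–relay edges within each block, and by the four sets consisting of $z$ and one hub from each block. Ordering $z$ first and the relays last shows that $a(\mathcal S)\le3\cdot2^{k-2}$.

**Step 1: a density in the model.** Put $\varepsilon=10^{-3}$. Under $q$, let $z$ be uniform, and let the blocks be independent of it and of each other. Each block has density proportional to
$$\prod_{j=1}^m\{1+\varepsilon\cos2\pi(w_j-x)\}\{1+\varepsilon\cos2\pi(w_j-x')\},$$
where the $w_j$ are its relays. The hub $x$ is uniform. The difference $\theta=x-x'\in[-\frac12,\frac12]$ is independent of $x$, with density proportional to $(1+\frac{\varepsilon^2}{2}\cos2\pi\theta)^m$.

Relative to its value at zero, this function lies between $e^{-Cm\theta^2}$ and $e^{-2c_2m\theta^2}$, for some $c_2>0$. Hence $\mathbb E_q e^{c_2m\theta^2}\le C$. Define
$$T=(\cos2\pi x_1-\cos2\pi x_1')(\cos2\pi x_2-\cos2\pi x_2').$$
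Then $|T|\le4$ and $|T|\le2\pi^2(\theta_1^2+\theta_2^2)$. For $t=c_2m/(2\pi^2)\ge cd$, we obtain
$$\mathbb E_q\,e^{t|T|}\le C.\tag{9}$$

**Step 2: a regular density with the same marginals.** Each hub–relay marginal of $q$ equals $g(w-x)$, where
$$g(\alpha)=(1+\varepsilon\cos2\pi\alpha)\ \mathbb E_q\frac{1+\varepsilon\cos2\pi(\alpha+\theta)}{1+\frac{\varepsilon^2}{2}\cos2\pi\theta}.$$
Since $\theta$ is symmetric, $g(\alpha)=1+g_1\cos2\pi\alpha+g_2\cos4\pi\alpha$. Also $|g-1|\le3\varepsilon$, so $|g_1|,|g_2|\le6\varepsilon$.

Define $p^0$ as follows. The vector $z$ is uniform. Independently in each block, draw a uniform latent angle, and add independent noise to it to obtain each variable. The noise densities for hubs and relays are, respectively,
$$1+\tfrac14\cos2\pi\alpha+\tfrac14\cos4\pi\alpha\qquad\text{and}\qquad1+8g_1\cos2\pi\alpha+8g_2\cos4\pi\alpha.$$
Both lie in $[\frac12,\frac32]$, so $p^0\in\mathcal P_2$. Their convolution is $g$. The four generating sets of size $k$ have uniform marginals under both $p^0$ and $q$. Thus $p^0_S=q_S$ for all $S\in\mathcal S$, and in particular $-\int p^0\log q=H(q)$. Direct calculation gives $\mathbb E_{p^0}T=0$ and $\mathbb E_{p^0}T^2=(63/64)^2$.

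**Step 3: perturbations.** Let $J=\lceil n^{1/(2r+k-2)}\rceil$ and $\eta=c_3J^{-r}$, where $c_3\le1/20$ is chosen below. Fix a nonzero smooth function $0\le\phi\le1$ supported in $(0,1)^{k-2}$. For independent uniform signs $\omega_l$, indexed by the $J^{k-2}$ grid cubes, put
$$\psi_\omega(z)=\sum_l\omega_l\,\phi(Jz-l),\qquad p^\omega=p^0\,(1+\eta\,\psi_\omega T).$$
When $k=2$, $\psi_\omega$ is a single sign and $\phi=1$.

The perturbing factor lies in $[0.8,1.2]$, so $p^\omega\in\mathcal P_3$. The marginals of $p^0$ and $p^0T$ in at most $k$ variables are uniformly bounded trigonometric polynomials of degree at most three in each variable. Also $\|\eta\psi_\omega\|_{C^r}\le C$. Hence $p^\omega\in\mathcal P(3,B,r,k)$ for some $B=B(r,k)$.

The density proportional to $q\,e^{t\psi_\omega T}$ belongs to $\mathcal F(\mathcal S)$. Use it as a competitor, apply (9), and average over $\omega$. With $\tau=(63/64)^2\|\phi\|_2^2$, this gives
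$$\mathbb E_\omega L(p^\omega)\le H(q)-t\eta\tau+C.\tag{10}$$

**Step 4: the loss of a proper estimator.** Let $\bar\omega$ be the posterior mean of $\omega$. Since $p^\omega$ is affine in $\omega$, a proper $\widehat q$ has posterior expected log loss
$$-\int p^{\bar\omega}\log\widehat q\ \ge\ L(p^{\bar\omega}).$$
To bound the right side, let $\lambda(z)=4\eta|\psi_{\bar\omega}(z)|\le1$ and
$$\rho=(1-\lambda)\,q+\lambda\,p^0\big(1+\tfrac14\operatorname{sign}(\psi_{\bar\omega})\,T\big).$$
For each $z$, this is a mixture of two densities, the second at most $3^d$. Moreover $\rho-p^{\bar\omega}=(1-\lambda(z))(q-p^0)$, all of whose $\mathcal S$-marginals vanish. Lemma A.1, concavity of entropy and $H(q)\le0$ now give
$$L(p^{\bar\omega})\ge H(\rho)\ge H(q)-4\eta\,d\log3\int|\psi_{\bar\omega}|.\tag{11}$$

Two densities $p^\omega$ that differ in one sign have $\chi^2$ divergence at most $C\eta^2J^{2-k}\le Cc_3^2/n$. The quantity $\mathbb E|\bar\omega_l|$ is the total variation distance between the laws of the sample given $\omega_l=1$ and given $\omega_l=-1$. By convexity and Pinsker's inequality, it is at most $Cc_3$.

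Subtracting (10) from the expectation of (11), the Bayes excess risk is at least
$$\eta\,(t\tau-Cc_3d)-C.$$
Since $t\ge cd$, a small fixed $c_3$ makes this at least $cd\,n^{-r/(2r+k-2)}-C$. The hypothesis on $d$ absorbs the last constant. ∎

## B.2 Bounded Degree

**Lemma B.1.** *For each $h\ge1$ there are a graph with at most $C8^h$ vertices and degree at most $D$, an Ising density $q$ on it, a density $p^0\in\mathcal P_{K_0}$, and a sum $T$ of edge functions, such that:*

1. *$p^0$ and $q$ have the same vertex and edge marginals;*
2. *$|T|\le14$ and $\operatorname{Var}_{p^0}T\ge1$;*
3. *$\mathbb E_q\exp(2^h|T|)\le1+\exp(-2^h)$.*

*The constants $C,D,K_0$ are absolute.*

*Proof.* **Step 1: sixteen phases.** Take the tree of words of length at most $h$ over $\mathbb Z_8$, with leaf set $\Lambda$. Give a vertex $v$ at height $i$ above the leaves the weight $M_v=2^iM$, where $M$ is a large absolute constant.

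For each *phase* $(j,\sigma)\in\mathbb Z_8\times\{\pm1\}$, prescribe the spins
$$s_v=\sigma\,(-1)^{\#\{\text{letters of }v\text{ equal to }j\}}.$$
In every phase, each internal vertex disagrees with exactly one child. Each tree edge is a disagreement in one eighth of the phases.

At each leaf $v$ place a *register* $y^v$ of $256$ spins, indexed by $e\in\{\pm1\}^{\mathbb Z_8}$. The phase $(j,\sigma)$ prescribes $y^v_e=\sigma e_j$. We identify the leaf spin $x_v$ with the register spin that has the same prescribed value in every phase.

The integer-valued quadratic form $Q(y)=\sum_j(\sum_ee_jy_e)^2$ is at most $4^8$, by Parseval's identity. Equality means that $y_e$ is linear in $e$. A $\pm1$-valued linear form is a signed coordinate, so equality holds exactly for the sixteen prescribed patterns.

Take a graph of absolutely bounded degree on $\Lambda$ in which each set $U$ with $|U|\le|\Lambda|/2$ has at least $|U|$ boundary edges (Hoory, Linial and Wigderson, 2006). By taking the union of eight copies, make this expander invariant under adding $1$ to every letter. Define
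$$W(x)=\sum_{v\in\Lambda}\big(4^8-Q(y^v)\big)+\sum_{\text{expander edges }vv'}\operatorname{Hamming}(y^v,y^{v'}),$$
$$q^\circ(x)\propto\exp\Big\{\sum_{v\ne\text{root}}M_v\,x_v\,x_{\operatorname{parent}(v)}-10M\,W(x)\Big\}.$$
This is an Ising density with no external field.

Say that $x$ *has phase $s$* if more than half of its registers agree entirely with $s$. The sixteen phases are equally likely, by the sign and shift symmetries.

If $x$ has no phase, then $W(x)\ge|\Lambda|/2$. Indeed, each register that shows no prescribed pattern contributes at least one. The registers that show any one pattern have at least as many boundary edges as members, and each edge is counted at most twice. There are at most $257|\Lambda|$ spins, and $\sum_vM_v\le\frac43M|\Lambda|$. Comparing with one prescribed configuration gives, for large $M$,
$$\mathbb P_{q^\circ}(\text{no phase})\le2^{257|\Lambda|}e^{(3M-5M)|\Lambda|}\le e^{-M|\Lambda|}.\tag{12}$$

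**Step 2: a Peierls argument.** Regard the internal vertices and the registers as *sites*, joined by tree and expander edges. This site graph has absolutely bounded degree $D_0$.

Suppose $x$ has phase $s$ and $x_v\ne s_v$ for a tree vertex $v$. Among the sites that differ from $s$, let $\Gamma$ be the connected component containing $v$. Reset $\Gamma$ to $s$, obtaining a configuration $x'$ with the same phase. Since $|\Gamma\cap\Lambda|<|\Lambda|/2$, expansion gives
$$W(x)-W(x')\ge|\Gamma\cap\Lambda|.$$

Let $U$ be the set of tree vertices whose spins changed. Its internal vertices are exactly those of $\Gamma$. The tree term increases by twice the sum, over tree edges leaving $U$, of the coupling times the product of the prescribed spins.

If an internal $u\in U$ has $k_u$ children in $U$, its remaining child edges contribute at least $(6-k_u)M_u/2$ to this sum. Edges to parents contribute at least $-\sum_{u\in U}M_u$ in total. Also $\sum_uk_uM_u/2\le\sum_{u\in U}M_u$. The sum is therefore at least
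$$3\sum_{u\in U\setminus\Lambda}M_u-2\sum_{u\in U}M_u\ \ge\ \sum_{u\in\Gamma\setminus\Lambda}M_u-2M|\Gamma\cap\Lambda|.$$
Combining the two estimates,
$$\log\frac{q^\circ(x')}{q^\circ(x)}\ge2\sum_{u\in\Gamma}M_u\ge M_v+M|\Gamma|.$$

At most $(3D_0)^l$ connected sets of $l$ sites contain $v$, and each has at most $2^{256l}$ spin assignments. Summing over $l$ and $x'$ gives, for large $M$,
$$\mathbb P_{q^\circ}(x_v\ne s_v\mid\text{phase }s)\le e^{-M_v}.\tag{13}$$

By (12) and (13), every tree edge has disagreement probability in $[1/16,1/4]$. Let
$$T=\sum_{v\text{ child of the root}}x_{\text{root}}\,x_v-6.$$
Then $|T|\le14$, and $T=0$ in every prescribed configuration. So $\mathbb P_{q^\circ}(T\ne0)\le10\exp(-M2^{h-1})$, which gives property 3 for large $M$.

**Step 3: weakening the other edges.** Up to a constant, $-10MW$ is a sum of terms $J_{ij}x_ix_j$, with bounded coefficients and bounded degree. Replace each term by $m$ new relay spins $w$, each with interaction $\beta_{ij}\,w\,(x_i+\operatorname{sign}(J_{ij})x_j)$. Choose $\beta_{ij}\ge0$ to solve
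$$\tfrac m2\log\cosh(2\beta_{ij})=|J_{ij}|.$$
A large absolute constant $m$ makes every $\beta_{ij}\le1/100$.

Our graph consists of the tree edges and the relay edges, and $q$ is the resulting Ising density. Summing out the relays recovers $q^\circ$, so property 3 is preserved. Each relay edge has $|\mathbb E_q\,wx_i|\le\tanh(2\beta_{ij})\le1/50$.

**Step 4: the density $p^0$.** Let the tree spins form the symmetric Markov tree with the same edge correlations as $q$. These lie in $[1/2,7/8]$. Let the other register spins be independent and uniform.

Given all these spins, draw the relays independently. A relay between $i$ and $j$ has conditional mean $\alpha x_i+\alpha'x_j$, where, with $\kappa=\mathbb E_{p^0}x_ix_j\in[0,7/8]$,
$$\alpha+\kappa\alpha'=\mathbb E_q\,wx_i,\qquad\kappa\alpha+\alpha'=\mathbb E_q\,wx_j.$$
Then $|\alpha|+|\alpha'|\le(2/50)/(1-\kappa)<1/2$, so this law is well defined.

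All spins have mean zero under both densities, and all edge correlations agree. This is property 1. The density $p^0$ is a product of factors in $[1/8,2]$, and each spin occurs in boundedly many of them. Hence $p^0\in\mathcal P_{K_0}$. Finally, the eight products in $T$ are independent under $p^0$, so $\operatorname{Var}_{p^0}T\ge8(1-(7/8)^2)\ge1$. ∎

*Proof of Theorem 3.2.* **Lower bound.** Apply Lemma B.1 with the least $h\ge1$ for which $t=2^h\ge\log n$. The graph has at most $C\log^3n$ vertices. With $\eta=c_4/\sqrt n$, put
$$p^\pm=p^0\big\{1\pm\eta\,(T-\mathbb E_{p^0}T)\big\}.$$
For small $c_4$, both densities lie in $\mathcal P_{3K_0}$, and their $n$-fold products are within total variation distance $1/2$.

The competitors proportional to $qe^{\pm tT}$ and the three properties of the lemma give
$$\tfrac12\big\{L(p^+)+L(p^-)\big\}\le H(q)-t\eta+1/n.$$
On the other hand, any $\widehat q$ in the model has average log loss $-\int p^0\log\widehat q\ge H(q)$. For large $n$, its two excess risks thus sum to at least $t\eta$. Both are nonnegative, because $\widehat q$ lies in the model. By Le Cam's two-point bound, every proper estimator has Bayes excess risk at least $t\eta/4$.

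Now take as many disjoint copies of the graph as fit in $d$ vertices, with independent signs, and leave the remaining vertices isolated and uniform. A proper estimate factors over the copies, so the excess risks add. Data from other copies carry no information about a given sign. The total Bayes excess risk is at least
$$\frac{cd}{\log^3n}\cdot\frac{\log n}{\sqrt n}.$$

**Upper bound.** Write $q_\theta\propto\exp\sum_{S\in\mathcal S}\theta_Sx^S$, where $x^S=\prod_{i\in S}x_i$. The uniform density has log loss zero, so in computing $L(p)$ we may restrict to $\theta$ with $-\int p\log q_\theta\le0$.

For such $\theta$, apply Lemma A.2 with $\Delta=\tau\sum_S\operatorname{sign}(\theta_S)x^S$ and $\tau=2c_0/(3a(\mathcal S)^2)$. The resulting density $\rho$ satisfies
$$-d\log(2K)\le H(\rho)\le-\int\rho\log q_\theta=-\int p\log q_\theta-\tau\|\theta\|_1\le-\tau\|\theta\|_1.$$
So all these parameters lie in an $\ell_1$ ball of radius $Cd$.

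As in Dudík, Phillips and Schapire (2007), the maximum likelihood estimator over this ball has excess risk at most $2Cd$ times the largest error among the empirical means of the $x^S$. By Hoeffding's inequality, that largest error has expectation at most $C\sqrt{n^{-1}\log d}$. ∎

# References

Abbeel, P., Koller, D. and Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research* 7.

Barron, A. R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*. Springer.

Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Annals of Statistics* 19.

Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* 14.

Dudík, M., Phillips, S. J. and Schapire, R. E. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research* 8.

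Foster, D. J., Kale, S., Luo, H., Mohri, M. and Sridharan, K. (2018). Logistic regression: the importance of being improper. *COLT*.

Gladkov, N. A., Kolesnikov, A. V. and Zimin, A. P. (2022). The multistochastic Monge–Kantorovich problem. *Journal of Mathematical Analysis and Applications* 506.

Grünwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25.

Hazan, E., Koren, T. and Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. *COLT*.

Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43.

Huang, J. Z. (2001). Concave extended linear modeling: a theoretical synthesis. *Statistica Sinica* 11.

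Janofsky, E. (2015). *Exponential Series Approaches for Nonparametric Graphical Models*. PhD thesis, University of Chicago. arXiv:1506.03537.

Kwon, H. K., Kim, D., Ohn, I. and Chae, M. (2025). Nonparametric estimation of a factorizable density using diffusion models. arXiv preprint.

Liu, H., Xu, M., Gu, H., Gupta, A., Lafferty, J. and Wasserman, L. (2011). Forest density estimation. *Journal of Machine Learning Research* 12.

Mourtada, J. and Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research* 23.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22.

Topsøe, F. (1979). Information-theoretical optimization techniques. *Kybernetika* 15.

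Vandermeulen, R. A., Tai, W. M. and Aragam, B. (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.

Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics* 28.
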